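# A Counting Proof of the Learnability Theorem for Finite Group Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartók, Szepesvári and Zilles showed that an agent can learn any finite group by experimenting with its generators, but cannot do so efficiently. We give a short, self-contained proof of their theorem. The negative part follows from one count: a short walk in $\mathbb Z_2^d$ visits too few states to rule out every quotient by a subgroup of order two. The count is borrowed from the classical lower bound for Simon's problem. It also strengthens the theorem, since efficient learning fails already for Abelian groups of exponent two.

## 1 Introduction

The question considered here is why an agent cannot quickly learn an environment that it knows to be a finite group. In the model of Bartók, Szepesvári and Zilles [3], the agent applies generators, observes the names of the states it reaches, and tries to determine which action sequences are trivial. We take their main result to be Theorem 2 of [3], which settles the question for all finite groups under all presentations. Learning is possible, even with a learner that knows when to stop. It is not possible in a number of steps polynomial in the logarithm of the group size and the sum of the orders of the generators. We prove this theorem in full as Theorem 1 below.

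### 1.1 The approach of hiding a relation

The proof of the negative assertion in [3] compares two dihedral groups. It has three ingredients: a simulation that reduces learners to binary observations, a rewriting invariant showing that the groups agree on short words, and a normal form computation that determines their sizes.

We need none of these. We run the learner on $\mathbb Z_2^d$ and then choose a vector $v$ that is not the difference of two states it has seen. Imposing the relation $v=0$ changes the word problem but contradicts no observation. Since $v$ is found by counting, there is nothing to prove about short words or about the shape of a Cayley graph.

The positive assertions are only sketched in [3], with a dove-tailing search for finite learning. We obtain both from one greedy exploration.

### 1.2 Related work

The counting idea is not ours. It is the standard deterministic lower bound for Simon's problem [8], as presented by Cai and Qiu [5, Theorem 6] and, in the form closest to ours, by Nayak [7, Theorem 2.1]. Lower bounds for elementary Abelian black-box groups go back to Babai and Szemerédi [2]. Our contribution is to observe that this count applies to group environments, where it replaces the whole dihedral argument and gives a negative result for Abelian groups that is not in [3]. Greedy exploration of a directed graph is also standard; see Albers and Henzinger [1]. No result from any of these papers is assumed below.

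We know of no earlier proof of the theorem other than that of its authors. Their paper has a journal version [4], whose text was not available to us, so all comparisons and numbers refer to [3].

## 2 Preliminaries

Let $G$ be a finite group with neutral element $\lambda$. The order of $g\in G$ is written $\sigma(g)$. If $A$ generates $G$, then every element of $G$ is the product of some word in $A^*$. A word is *trivial* if its product is $\lambda$. A decision procedure *solves the word problem* for $G$ over $A$ if it accepts exactly the trivial words.

We write $\mathbb Z_2^d$ additively and put $X+X=\{x+y\mid x,y\in X\}$. Logarithms are to base 2.

## 3 The model of learning group environments

We recall the definitions of [3].

**Definition 1 (Group environment).** Let $G=\langle A\mid R\rangle$, with $A$ finite and nonempty. The states of the corresponding environment are the elements of $G$, and the action $a\in A$ leads from $s$ to $sa$. The states carry distinct names.

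As in [3], the names are arbitrary codes, and a learner has to succeed however they are assigned.

**Definition 2 (Learning algorithm).** A learning algorithm is a deterministic algorithm whose input is the set $A$ of action symbols and the name of a starting state $s_0$. In each Step $n=0,1,\dots$ it either stops, or takes one action, is told the name of the resulting state, and outputs a decision procedure on $A^*$, called its *hypothesis*.

A hypothesis is *correct* if it solves the word problem for $G$ over $A$.

**Definition 3 (Learnability).** Let $\mathcal C$ be a class of finite groups, given by a set $P$ of presentations. With respect to $P$, the class is learnable in one of the following senses if a single algorithm meets the stated requirement for every presentation in $P$ and every starting state.

- *In the limit:* from some Step $n_0$ on, its hypothesis is one fixed correct procedure.
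- *Finitely:* it stops, and its last hypothesis is correct.
- *Efficiently:* it learns in the limit with
$$n_0\le q\Big(\log|G|+\sum_{a\in A}\sigma(a)\Big),$$
where the polynomial $q$ does not depend on the environment.

By enlarging $q$ we may assume that its coefficients are natural numbers, so that it is nondecreasing on $[0,\infty)$. Our lower bounds also cover a learner that stops early, if it is regarded as keeping its last hypothesis.

## 4 An analysis of finite group environments

We first prove the theorem. We then turn to dihedral and Abelian groups, on which the proof does not depend.

### 4.1 Learning arbitrary finite groups

**Theorem 1** ([3, Theorem 2]). *With respect to the set of all their presentations, the finite groups are*

1. *not learnable efficiently;*
2. *learnable finitely;*
3. *learnable in the limit.*

*Proof. ad 1.* Suppose that $L$ learns efficiently with polynomial $q$. Choose $d$ so large that $t=q(3d)$ satisfies $(t+d+2)^2<2^d$. Let $V=\mathbb Z_2^d$, let $A$ be its standard basis, and let each state be its own name.

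Run $L$ on $V$ from $0$ through Step $t$. Let $X$ consist of the elements of $A$ and the at most $t+2$ states visited. Since $|X+X|\le |X|^2<2^d$, there is a vector
$$v\notin X+X,$$
and $v\ne0$ because $0\in X+X$. In the quotient $W=V/\{0,v\}$, distinct elements of $X$ lie in distinct cosets. We may therefore use $A$ as the action set of $W$ and name each coset after one of its members, choosing the member in $X$ whenever there is one.

Run $L$ on $W$ from the coset named $0$. By induction, it takes the same actions and sees the same names as on $V$ through Step $t$. Indeed, when the first run moves from $x$ to $x+a\in X$, the second moves to the coset of $x+a$, whose name is $x+a$.

Thus $L$ has the same hypothesis after Step $t$ in both runs. Both groups satisfy $\log|G|+\sum_{a\in A}\sigma(a)\le 3d$, so this hypothesis is correct for both. But a word whose letters sum to $v$ is trivial in $W$ and not in $V$, a contradiction.

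*ad 2.* The learner records every transition it observes. After each action it outputs the procedure that accepts $w$ iff the recorded transitions lead from $s_0$ along $w$ back to $s_0$. It repeats the following round as long as possible, and then stops.

> Follow a recorded path, possibly empty, from the current state to a state at which some action is untried, and try that action.

Each round records a new transition, so there are at most $|A||G|$ rounds. Suppose the learner stops at $s$, and let $U$ be the set of states reachable from $s$ by recorded paths. Every action has been tried at every state of $U$, so $U$ is closed under all actions. As $A$ generates $G$, we get $U=sG=G$. Hence all transitions are recorded, and the last hypothesis accepts $w$ iff $s_0w=s_0$, that is, iff $w$ is trivial.

*ad 3.* Use the same learner. Instead of stopping, it keeps taking a fixed action and repeats its last hypothesis. □

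### 4.2 Learning dihedral groups

Theorem 1 places no bound on the number of generators, and our proof lets that number grow. The proof in [3] yields as a by-product a lower bound with two generators. For completeness we recover it too. We use the pair of groups from [3], together with the familiar fact that their Cayley graphs are cycles, which look locally like the line of the infinite dihedral group (cf. [6]).

**Fact 1** ([3, Corollary 1]). *With respect to their presentations on two generators, the finite dihedral groups are learnable finitely and in the limit, but not efficiently.*

*Proof.* The positive assertions are special cases of Theorem 1.

For $m\ge2$, the dihedral group $D_m$ of order $2m$ is generated by involutions $a,b$ with $\sigma(ab)=m$. Give $(ab)^j$ the position $2j$ and $(ab)^ja$ the position $2j+1$, modulo $2m$. The actions $a$ and $b$ lead from position $x$ to $x+(-1)^x$ and $x-(-1)^x$, respectively. Name each state by the representative of its position in $\{-m+1,\dots,m\}$. Starting from $0$, no reduction modulo $2m$ occurs during the first $m-1$ actions.

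A learner therefore behaves identically on $D_k$ and $D_{k+1}$ through Step $k-2$. For large $k$ we have $q(\log(2k+2)+4)\le k-2$, so an efficient learner would then hold a hypothesis correct for both groups. But $(ab)^k$ is trivial in $D_k$ and not in $D_{k+1}$. □

### 4.3 Learning Abelian groups

Theorem 5 of [3] shows that finite Abelian groups can be learned efficiently when the generators are *independent*, meaning that the group is the direct product of the cyclic subgroups they generate. Theorem 6 of [3] reduces the case of arbitrary generators to the problem of selecting an independent generating subset from given generators of a $p$-group. Whether either of these two problems can be solved efficiently is not decided there. Our proof answers both questions.

**Corollary 1.**

1. *The finite Abelian groups, and even those of exponent two, are not learnable efficiently with respect to all their presentations.*
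2. *No deterministic algorithm exploring the environment of an Abelian group $G$ of exponent two can always find an independent generating subset of $A$ within a number of steps polynomial in $\log|G|+\sum_{a\in A}\sigma(a)$.*

*Proof. ad 1.* The groups $V$ and $W$ in the proof of Theorem 1 are Abelian of exponent two.

*ad 2.* Apply the same construction to such an algorithm. It returns the same subset of $A$ for $V$ and for $W$. The only subset that generates $V$ is $A$ itself. In $W$, the set $A$ consists of $d$ elements of order two in a group of order $2^{d-1}$, so it is not independent. □

## 5 Conclusions

We proved all three assertions of the learnability theorem for finite group environments without auxiliary lemmas. Finite learning succeeds because a nonempty set of states closed under all actions is the whole group. Efficient learning fails because polynomially many observed states exclude only polynomially many of the $2^d-1$ relations $v=0$ that could be imposed on $\mathbb Z_2^d$. In particular, the dependence of learnability on the choice of generators, exhibited in [3] for dihedral groups, is already present for Abelian groups.
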